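# A Tie-Breaking Analysis of Two Time-Scale Actor-Critic Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

An average-reward Markov decision process can have many optimal policies, and they can differ in the total reward they collect. Bounds on the policy gradient or the optimality gap cannot say which of them an algorithm learns. We study this question for the two time-scale actor-critic algorithm of Wu, Zhang, Xu and Gu, with actor step size $t^{-\sigma}$ and critic step size $t^{-\nu}$. We show that the actor has a systematic drift of size $t^{-\sigma-\nu}$, and we compute it. Because of this drift, the algorithm *procrastinates*. In the tabular case, when optimal transitions carry no temporal difference noise, it converges almost surely to the optimal policies with the *least* total reward. This holds when $\sigma+(m+1)\nu\le 1$, where $m$ is the largest number of suboptimal actions at a state with a tie. The threshold is sharp, and for $m=0$ it passes through the recommended exponents $(3/5,2/5)$. With arbitrary noise, strong potential-based shaping breaks ties against the advice it encodes. A change to one line of the algorithm makes it select the optimal policies with the greatest total reward.

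## 1 Introduction

Actor-critic methods [10, 3] learn a policy and a value function together. In the average-reward setting they also maintain a running mean $\eta_t$ of the rewards, which is subtracted in the temporal difference (TD) error. In the two time-scale version, the value function and $\eta_t$ have step sizes of order $t^{-\nu}$, and the policy has a smaller step size of order $t^{-\sigma}$.

Wu et al. [24] proved that this algorithm finds an $\epsilon$-stationary point of the average reward $J$, up to the critic's approximation error, with $\tilde{\mathcal O}(\epsilon^{-2.5})$ samples. Their bound is optimized at $(\sigma,\nu)=(3/5,2/5)$. Later analyses reached $\tilde{\mathcal O}(\epsilon^{-2})$ [18, 5].

These guarantees leave a basic question open. The average reward does not register *when* a reward is collected, so an action that collects now and an action that collects later can both be optimal. **Which optimal policy does the algorithm learn?**

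One might expect the answer to depend on the initialization and on chance. However, the exponents of [24] satisfy $\sigma+\nu=1$, so the product of the two step sizes is not summable. A systematic error of the order of the critic's step size is too small to affect the known rates, but it can move the actor arbitrarily far. We identify this error and determine where it leads. Our contributions are as follows.

- We derive an almost sure expansion of the actor's update, for smooth policy classes and linear critics on a single trajectory (Theorem 4.6). With a tabular critic, a reward estimator with step size $\gamma_t$ acts as an extra reward $\gamma_tV(s)$, up to a term proportional to the TD noise.

- We prove selection theorems for the tabular algorithm that hold from every initialization. If optimal transitions are noiseless, it converges to the worst optimal policies (Theorem 4.8). With arbitrary noise, strong shaping by a potential $F$ selects the optimal policies that *minimize* the stationary mean of $F$. A modified reward estimator selects the best optimal policies, without discounting (Theorem 4.10).

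- We show that the step size threshold is exact (Theorem 4.12). We also show that when $\sigma+\nu\le1$ the policy can cycle forever, even though the critic is exact and $\nabla J\equiv0$ (Theorem 4.13).

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $\odot$ for the entrywise product. The letters $c,C$ denote positive constants that may change from line to line. For a set of policies $\mathcal K$, $\pi_t\to\mathcal K$ means that the distance from $\pi_t$ to $\mathcal K$ tends to zero.

## 2 Related work

**Analysis of actor-critic methods.** The finite-time results [24, 18, 5] control $\|\nabla J\|$, and global results such as [7] control the optimality gap. Neither quantity separates optimal policies. The closest question in the literature is that of Hu et al. [8], who show that a natural actor-critic method for discounted linear MDPs favors optimal policies of high entropy. That preference comes from the mirror descent geometry of the actor. The preference studied here comes from the critic's sampling error and is absent from exact policy gradient.

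**Bias of stochastic approximation.** Markovian noise creates a bias proportional to the step size [9]. Kwon et al. [12] show that in linear two time-scale recursions the slow iterate inherits a bias proportional to the fast step size. Nonlinear versions appear in [13, 15]. These works describe the displacement of constant-step iterates from an equilibrium, so the order of our drift is expected. What is new here is its form for actor-critic and its effect on the limit when the step sizes vanish. Slow motion along a set of minimizers is also known for SGD [14], where it is driven by the variance of the noise.

Our proofs use the Poisson equation method [2] and a decoupling of the two time scales in the spirit of [11]. Our first step for softmax policies is modeled on the asymptotic argument of [1]. The derivative of the log stationary distribution appears in [16, 22].

**Bias optimality and shaping.** Ranking optimal policies by total reward is the classical bias criterion [19, Ch. 10]. Dewanto and Gallagher [6] design a policy gradient method for it and evaluate the method experimentally. Boone and Tuynman [4] give consistent model-based algorithms. Potential-based shaping preserves optimal policies [17], and for several discounted TD methods it is equivalent to a change of initialization [23]. Theorem 4.10 shows that this equivalence fails for the algorithm of [24].

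## 3 Preliminaries

### 3.1 Markov decision processes

We consider finite state and action spaces $\mathcal S,\mathcal A$, a transition kernel $\mathcal P$, and a reward $r(O)$, where $O=(s,a,s')$. This includes the rewards $r(s,a)$ of [24]. Let $\Pi$ be the set of stationary policies. Under Assumption 4.1 below, each $\pi\in\Pi$ has a stationary distribution $\mu_\pi$, an average reward $J(\pi)$, and a value function (or bias) $V^\pi$ satisfying
$$\mathbb E_\pi\Big[\sum_{t<n}r(O_t)\,\Big|\,s_0=s\Big]=nJ(\pi)+V^\pi(s)+o(1).$$
The advantage is $A^\pi(s,a)=\mathbb E[r(O)-J(\pi)+V^\pi(s')-V^\pi(s)\mid s,a]$. We write $\mu_\pi(f)=\sum_s\mu_\pi(s)f(s)$.

For a parameterized policy $\pi_\theta$, let $\psi_\theta(O)=\nabla\log\pi_\theta(a|s)$. Let $\mathbb E_\theta$ denote expectation for the stationary chain $O_0,O_1,\dots$ under $\pi_\theta$. We use the policy gradient theorem [20] and the performance difference identity:
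$$\nabla J(\theta)=\mathbb E_\theta[A^{\pi_\theta}\psi_\theta],\qquad J(\pi)-J(\pi')=\sum_{s,a}\mu_\pi(s)\pi(a|s)A^{\pi'}(s,a).\tag{3.1}$$

### 3.2 Best and worst optimal policies

Let $(J^*,V^*)$ solve the optimality equation [19, Ch. 8]. That is, the gap
$$g(s,a)=J^*+V^*(s)-\mathbb E[r(O)+V^*(s')\mid s,a]$$
satisfies $\min_ag(s,a)=0$ for every $s$. Let $\mathcal A^*(s)=\{a:g(s,a)=0\}$. Since
$$\Delta(\pi):=J^*-J(\pi)=\sum_{s,a}\mu_\pi(s)\pi(a|s)g(s,a),$$
the set $\Pi^*$ of optimal policies consists of the policies supported on $\mathcal A^*$. For $\pi\in\Pi^*$ we have $V^\pi=V^*-\mu_\pi(V^*)$. Hence
$$\Pi_+=\arg\min_{\pi\in\Pi^*}\mu_\pi(V^*),\qquad \Pi_-=\arg\max_{\pi\in\Pi^*}\mu_\pi(V^*)$$
are the optimal policies with the greatest and the least total reward, from every initial state. The policies in $\Pi_+$ are called bias-optimal. Define
$$m=\max\{|\mathcal A\setminus\mathcal A^*(s)|:\ |\mathcal A^*(s)|\ge2\},$$
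with $m=0$ if there is no such state. Every MDP with two actions has $m=0$.

### 3.3 The two time-scale actor-critic algorithm

The critic uses features $\phi:\mathcal S\to\mathbb R^n$. We write $d(O)=\phi(s')-\phi(s)$.

> **Algorithm 1.** Input: $\theta_0,\omega_0,\eta_0,s_0$, step sizes $\alpha_t,\beta_t,\gamma_t$, a radius $R$ and a weight $\kappa\in\mathbb R$. For $t=0,1,\dots$:
>
> 1. Draw $a_t\sim\pi_{\theta_t}(\cdot|s_t)$ and $s_{t+1}\sim\mathcal P(\cdot|s_t,a_t)$.
> 2. $\delta_t=r(O_t)-\eta_t+d(O_t)^\top\omega_t$.
> 3. $\eta_{t+1}=\eta_t+\gamma_t\big(r(O_t)-\eta_t+\kappa\, d(O_t)^\top\omega_t\big)$.
> 4. $\omega_{t+1}=\mathrm{Proj}_{\|\omega\|\le R}\big(\omega_t+\beta_t\delta_t\phi(s_t)\big)$.
> 5. $\theta_{t+1}=\theta_t+\alpha_t\delta_t\psi_{\theta_t}(O_t)$.

**The algorithm of [24] is the case $\kappa=0$.** The case $\kappa=1$ updates $\eta_t$ with the TD error, as in [21]. Since $\mathbb E_\theta[d]=0$, all values of $\kappa$ have the same mean dynamics. We write $\pi_t=\pi_{\theta_t}$.

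## 4 Main theory

We first state the assumptions and the drift of the actor. We then determine the selected policy and show that the conditions on the exponents are sharp.

### 4.1 Assumptions and propositions

**Assumption 4.1.** Every $\pi\in\Pi$ induces an irreducible and aperiodic chain on $\mathcal S$.

**Assumption 4.2.** No $\omega\ne0$ makes $\phi^\top\omega$ a constant function, and $R>\sup_\theta\|\omega^*(\theta)\|$.

Here $\omega^*(\theta)$ is the TD fixed point, the solution of $\mathbf A\omega^*+\mathbb E_\theta[(r-J)\phi(s)]=0$ with $\mathbf A=\mathbb E_\theta[\phi(s)d^\top]$. Since $\omega^\top\mathbf A\omega=-\frac12\mathbb E_\theta(d^\top\omega)^2$ and $\Pi$ is compact, $\mathbf A$ is uniformly negative definite, as required in [24].

**Assumption 4.3.** The score $\psi_\theta$ is bounded, and $\theta\mapsto\pi_\theta(a|s)$ has bounded derivatives up to order three.

**Assumption 4.4.** With $b_t=(1+t)^{-\nu}$, the step sizes are $\alpha_t=c_\alpha(1+t)^{-\sigma}$, $\beta_t=c_\beta b_t$ and $\gamma_t=c_\gamma b_t$. The constants are positive, $1/2<\sigma<1$, and $0<\nu<3\sigma/4$.

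These four assumptions hold throughout. The last one allows $(\sigma,\nu)=(3/5,2/5)$. Define
$$v_\theta=\phi^\top\omega^*(\theta),\qquad \delta_\theta(O)=r(O)-J(\theta)+v_\theta(s')-v_\theta(s),\qquad \bar h(\theta)=\mathbb E_\theta[\delta_\theta\psi_\theta].$$
The critic is *exact* if $v_\theta-V^{\pi_\theta}$ is constant for every $\theta$. In that case $\bar h=\nabla J$. The critic is *tabular* if $n=|\mathcal S|-1$, so that the features and the constants span all functions. The actor is *tabular* if $\pi_\theta(a|s)\propto e^{\theta(s,a)}$.

Errors of the critic reach the actor through the quantities
$$\Lambda=-\mathbb E_\theta[\psi_\theta d^\top]\mathbf A^{-1},\qquad \ell_\theta(s)=\Lambda(\phi(s)-\bar\phi),\qquad \bar\phi=\mathbb E_\theta[\phi(s)].$$

**Proposition 4.5.** A tabular critic is exact, and for it $\ell_\theta(s)=\nabla\log\mu_{\pi_\theta}(s)$.

### 4.2 The drift of the actor

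Define the vector fields
$$H(\theta)=\mathbb E_\theta[v_\theta(s)\ell_\theta(s)],$$
$$N(\theta)=\sum_{k\ge1}\mathbb E_\theta\Big[\delta_\theta(O_0)\Big\{-c_\gamma\ell_\theta(s_k)+c_\beta\big(\psi_\theta(O_k)+\Lambda(\phi(s_k)-\kappa\bar\phi)\big)\,d(O_k)^\top\phi(s_0)\Big\}\Big].$$
To follow policies that become deterministic, we measure the error in coordinate $i$ against
$$w_i(\theta)=\max_{s,a}\big\{|\partial_i\pi_\theta(a|s)|+\|\nabla\partial_i\pi_\theta(a|s)\|\big\}.$$
For a tabular actor, $w_{s,a}(\theta)\le C\pi_\theta(a|s)$.

**Theorem 4.6.** The iterates of Algorithm 1 satisfy
$$\theta_{t+1}-\theta_t=\alpha_t\Big[\bar h(\theta_t)+(1-\kappa)\gamma_tH(\theta_t)+b_tN(\theta_t)+w(\theta_t)\odot e_t\Big]+\zeta_t,\tag{4.1}$$
where almost surely $\sum_t\zeta_t$ converges and
$$\mathcal E_t:=\Big\|\sum_{k\ge t}\zeta_k\Big\|+\frac{\|e_t\|}{b_t+\|\bar h(\theta_t)\|}\longrightarrow0 .$$
The convergence is uniform in $\theta_0$: for every $\varepsilon>0$, $\sup_{\theta_0}\mathbb P(\sup_{t\ge T}\mathcal E_t>\varepsilon)\to0$ as $T\to\infty$. Moreover, with $C$ depending only on $\mathcal P$ and $\phi$,
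$$|N_i(\theta)|\le C\big(c_\gamma+c_\beta(1+|\kappa|)\big)\,w_i(\theta)\,\mathbb E_\theta|\delta_\theta|.\tag{4.2}$$

**Remark 4.7.** For a tabular critic, $H=\sum_s\nabla\mu_{\pi_\theta}(s)V^{\pi_\theta}(s)$. So when $\kappa=0$, the actor is in effect paid $\gamma_tV(s)$ for occupying state $s$. It is drawn to states where reward is still to come. The mechanism is that collecting a reward raises $\eta_t$ and lowers the next few TD errors, and the critic attributes this to the states visited just after the collection.

### 4.3 The selected policy

We say that optimal transitions are *noiseless* if $r(O)-J^*+V^*(s')-V^*(s)=0$ whenever $a\in\mathcal A^*(s)$ and $\mathcal P(s'|s,a)>0$. The transitions may still be random, and suboptimal actions are unrestricted.

**Theorem 4.8.** Let the actor and critic be tabular, let optimal transitions be noiseless, and suppose
$$\sigma+(m+1)\nu\le1.\tag{4.3}$$
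In the boundary case where $\sigma+\nu=1$ and $g\not\equiv0$, suppose also that $c_\alpha c_\gamma|1-\kappa|\ge C_0$, where $C_0$ depends only on the MDP. Then from every initialization, almost surely,
$$\pi_t\to\Pi_-\ \text{ if }\kappa<1,\qquad\qquad \pi_t\to\Pi_+\ \text{ if }\kappa>1 .$$
In particular, the algorithm of [24] converges to the worst optimal policies.

**Example 4.9.** A state is a pair $(j,o)\in\{0,1\}\times\{0,1,\star\}$, where $j$ is an amount owed to the agent and $o$ is redrawn uniformly at each step. If $o\ne\star$, then $j'=o$. If $o=\star$, the action *collect* sets $j'=0$ and the action *wait* sets $j'=j$. The reward is $j-j'$, which is a function of $(s,a)$.

Every policy has $J=0$, and the action matters only at $s^\dagger=(1,\star)$. A policy that waits there with probability $p$ has $V^\pi=j-1/(3-p)$, so collecting is better by $1/6$ from every state. With $\kappa=0$, $(\sigma,\nu)=(3/5,2/5)$ and any step size constants, the tabular algorithm almost surely learns to wait.

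The next theorem allows arbitrary noise.

**Theorem 4.10.** Let the actor and critic be tabular, and suppose (4.3).

(a) Let $\kappa=0$ and $F:\mathcal S\to\mathbb R$. Run the algorithm on the reward $r(O)+L(F(s')-F(s))$, with $R$ satisfying Assumption 4.2 for this reward. If $L$ is large enough, then almost surely $\pi_t\to\arg\min_{\pi\in\Pi^*}\mu_\pi(F)$.

(b) There is $C_0$, depending only on the MDP and $\phi$, such that if $\min\{\kappa,\ c_\gamma/c_\beta,\ c_\alpha c_\gamma\kappa\}\ge C_0$, then almost surely $\pi_t\to\Pi_+$.

**Remark 4.11.** A potential is meant to mark desirable states, and in (a) the algorithm avoids them as far as optimality permits. For a constant step size $\gamma$ there is an exact version of this effect that requires no ties. Take $\kappa=0$, $L=1$ and $F=\phi^\top\omega_F$, and omit the projection. Put
$$\tilde\eta_t=\eta_t-\gamma F(s_t),\qquad\tilde\omega_t=\omega_t+\omega_F,\qquad\tilde r(O)=r(O)-\gamma F(s).$$
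Substitution gives $\delta_t=\tilde r(O_t)-\tilde\eta_t+d(O_t)^\top\tilde\omega_t$ and $\tilde\eta_{t+1}=\tilde\eta_t+\gamma(\tilde r(O_t)-\tilde\eta_t)$. Thus the shaped run is, path by path, an unshaped run on the reward $r-\gamma F$.

### 4.4 Sharpness of the step size conditions

**Theorem 4.12.** Let $m\ge0$ and $\sigma+(m+1)\nu>1$. Add to Example 4.9 another $m$ actions that behave like *collect* but pay one unit less at $s^\dagger$. For every $\varepsilon>0$ there is $\theta_0$ such that, with probability at least $1-\varepsilon$, the tabular algorithm has $\pi_t(\textit{collect}\,|s^\dagger)\ge1-\varepsilon$ for all $t$.

So (4.3) cannot be relaxed for any $m$. Our last result shows that the noise field $N$ need not lead to any limit.

**Theorem 4.13.**

(a) If $\sigma+\nu>1$, the critic is exact and $J$ is constant on the policy class, then $\theta_t$ converges almost surely.

(b) For all $c_\beta,c_\gamma,\kappa$ there is a three-state MDP with $J\equiv0$, a tabular critic and a one-parameter policy class with the following property. Whenever $\sigma+\nu\le1$, the limit set of $(\pi_t)$ is almost surely a circle.

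**Remark 4.14.** The classical requirement $\sum_t(\alpha_t^2+\beta_t^2)<\infty$ forces $\sigma+\nu>1$, and then the terms $H$ and $N$ in (4.1) are summable. The effects above come from the larger critic steps that finite-time analysis recommends.

## 5 Conclusion and discussion

Two time-scale actor-critic has a third time scale, $\sum_t\alpha_t\beta_t$, on which it moves among optimal policies. We computed this motion, found its limit in several tabular settings, and located the exponents at which it takes effect. Reward estimators with identical mean dynamics can select opposite policies.

Our results are asymptotic and concern finite MDPs. For the unmodified algorithm with noisy optimal transitions and no shaping, we have the vector field but no classification of its limits. We also do not treat proportional step sizes.

## Broader impact

This work is theoretical. It shows that an average-reward learner can acquire a preference for delay that its objective does not express, and that monitoring the average reward will not reveal this.

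## References

[1] A. Agarwal, S. Kakade, J. Lee, G. Mahajan. On the theory of policy gradient methods. *JMLR*, 2021.

[2] A. Benveniste, M. Métivier, P. Priouret. *Adaptive Algorithms and Stochastic Approximations*. Springer, 1990.

[3] S. Bhatnagar, R. Sutton, M. Ghavamzadeh, M. Lee. Natural actor-critic algorithms. *Automatica*, 2009.

[4] V. Boone, A. Tuynman. Towards Blackwell optimality: Bellman optimality is all you can get. arXiv:2510.13476.

[5] X. Chen, L. Zhao. Finite-time analysis of single-timescale actor-critic. *NeurIPS*, 2023.

[6] V. Dewanto, M. Gallagher. A nearly Blackwell-optimal policy gradient method. arXiv:2105.13609.

[7] I. Hamza, Z. Chen. Achieving $\epsilon^{-2}$ sample complexity for single-loop actor-critic under minimal assumptions. arXiv:2605.13639.

[8] Y. Hu, Z. Ji, M. Telgarsky. Actor-critic is implicitly biased towards high entropy optimal policies. *ICLR*, 2022.

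[9] D. Huo, Y. Chen, Q. Xie. Bias and extrapolation in Markovian linear stochastic approximation with constant stepsizes. *SIGMETRICS*, 2023.

[10] V. Konda, J. Tsitsiklis. Actor-critic algorithms. *NeurIPS*, 2000.

[11] V. Konda, J. Tsitsiklis. Convergence rate of linear two-time-scale stochastic approximation. *Ann. Appl. Probab.*, 2004.

[12] J. Kwon, L. Dotson, Y. Chen, Q. Xie. Two-timescale linear stochastic approximation: constant stepsizes go a long way. arXiv:2410.13067.

[13] D. R. Lamouri, D. Baudry, N. Gast. The bias of nonlinear two-time-scale stochastic approximation under constant step-sizes. arXiv:2609.20409.

[14] Z. Li, T. Wang, S. Arora. What happens after SGD reaches zero loss? A mathematical framework. *ICLR*, 2022.

[15] A. Ch. Madhusudanarao, R. Singh. Stationary bias and extrapolation in nonlinear two-timescale stochastic approximation. arXiv:2610.10246.

[16] T. Morimura, E. Uchibe, J. Yoshimoto, J. Peters, K. Doya. Derivatives of logarithmic stationary distributions for policy gradient reinforcement learning. *Neural Computation*, 2010.

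[17] A. Ng, D. Harada, S. Russell. Policy invariance under reward transformations. *ICML*, 1999.

[18] A. Olshevsky, B. Gharesifard. A small gain analysis of single timescale actor critic. arXiv:2203.02591.

[19] M. Puterman. *Markov Decision Processes*. Wiley, 1994.

[20] R. Sutton, D. McAllester, S. Singh, Y. Mansour. Policy gradient methods for reinforcement learning with function approximation. *NeurIPS*, 2000.

[21] Y. Wan, A. Naik, R. Sutton. Learning and planning in average-reward Markov decision processes. *ICML*, 2021.

[22] J. Wen, S. Kumar, R. Gummadi, D. Schuurmans. Characterizing the gap between actor-critic and policy gradient. *ICML*, 2021.

[23] E. Wiewiora. Potential-based shaping and Q-value initialization are equivalent. *JAIR*, 2003.

[24] Y. Wu, W. Zhang, P. Xu, Q. Gu. A finite-time analysis of two time-scale actor-critic methods. *NeurIPS*, 2020.

## A Proof Sketch

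The critic's fluctuations are much larger than the drift we want to find, so bounding them is not enough. We instead subtract from the actor's update a multiple of the critic's update, chosen to cancel the mean effect of the critic's error. What remains is a centered function of $O_t$ multiplied by that error. The two are correlated through recent transitions, and the Poisson equation evaluates the correlation. This gives Theorem 4.6.

For a tabular actor, (4.1) is perturbed gradient ascent on $J+k_tU$, with $k_t\asymp b_t$ and $U(\pi)=\mu_\pi(f)$ for a suitable $f$. We show that $\Delta(\pi_t)$ becomes small relative to $k_t$, so that $U$ governs the choice among optimal actions. The variables $e^{-\theta(s,a)}$ then show whether the drift can revive an action whose probability is already small. This is where (4.3) enters.

## B Preliminary Lemmas

By Assumptions 4.1 and 4.2, the quantities $\mu_\pi$, $J$, $V^\pi$, $\mathbf A^{-1}$, $\omega^*$ and the fundamental matrix of the chain are rational functions of $\pi$ with no pole on the compact set $\Pi$. They are therefore smooth with bounded derivatives, and $\min_{\pi,s}\mu_\pi(s)>0$.

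Call $X(\theta,O)$ *regular* if it is bounded and $\theta\mapsto\mathbb E_\theta[X(\theta,O)\mid s]$ is Lipschitz. Since $\pi_\theta\psi_\theta=\nabla\pi_\theta$, every affine function of $\psi_\theta$ with bounded Lipschitz coefficients is regular. Write $\bar X(\theta)=\mathbb E_\theta X$ and
$$\hat X(\theta,s)=\sum_{k\ge0}\big(\mathbb E_\theta[X(\theta,O_k)\mid s_0=s]-\bar X(\theta)\big).$$

**Lemma B.1.** If $X$ is regular, then $\hat X$ is bounded and Lipschitz in $\theta$, and
$$X(\theta_t,O_t)=\bar X(\theta_t)+n_t+\hat X(\theta_t,s_t)-\hat X(\theta_t,s_{t+1}),$$
where $n_t$ is bounded and has mean zero given the history up to $s_t$.

*Proof.* The function $\hat X$ is the fundamental matrix applied to $\mathbb E_\theta[X\mid s]-\bar X$. It satisfies $\mathbb E_\theta[X+\hat X(\theta,s')\mid s]=\bar X+\hat X(\theta,s)$. ∎

For $f:\mathcal S\to\mathbb R$, let $U(\pi)=\mu_\pi(f)$, and let $A_f^\pi$ be the advantage for the reward $f(s)$. For a tabular actor, (3.1) gives
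$$\partial_{s,a}J=\mu_\pi(s)\pi(a|s)A^\pi(s,a),\qquad \partial_{s,a}U=\mu_\pi(s)\pi(a|s)A_f^\pi(s,a).\tag{B.1}$$
These formulas define $\nabla J$ and $\nabla U$ as Lipschitz functions on all of $\Pi$.

**Lemma B.2.**

(a) $\Delta(\pi)\asymp\sum_{g(s,a)>0}\pi(a|s)$. Moreover, $V^\pi-V^*$ is within $\mathcal O(\Delta)$ of a constant, $A^\pi=-g+\mathcal O(\Delta)$, and $\nabla J=\mathcal O(\Delta)$.

(b) If $\tilde\pi=(1+o(1))\pi$ entrywise, then $A^{\tilde\pi}-A^\pi=o(\Delta(\pi))$.

(c) If $\pi\odot A^\pi=0$, then $J(\pi)=J(\pi')$ and $A^\pi=A^{\pi'}$ for every deterministic $\pi'$ in the support of $\pi$. The same holds for $U$ and $A_f$.

*Proof.* By the definition of $g$, the function $V^\pi-V^*$ is, up to a constant, the value function of the reward $-g$. Hence it and $A^\pi+g$ are linear in the vector $\big(\sum_a\pi(a|s)g(s,a)\big)_s$, with coefficients smooth in $\pi$. Together with (B.1), this gives (a) and (b). In (c), the pair $(J(\pi),V^\pi)$ solves the Poisson equation of $\pi'$, whose solution is unique up to an additive constant. ∎

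## C Proof of Main Theorems and Propositions

### C.1 Proof of Proposition 4.5

Write $V^{\pi_\theta}=\phi^\top\omega+\text{const}$. This $\omega$ solves the TD equation, so the critic is exact.

Next write $\nabla\log\mu_{\pi_\theta}=\Lambda'(\phi-\bar\phi)$, which is possible because the left side has mean zero. Differentiating $\mathbb E_\theta[d^\top]=0$ gives $\Lambda'\mathbf A+\mathbb E_\theta[\psi_\theta d^\top]=0$. Hence $\Lambda'=\Lambda$. ∎

### C.2 Proof of Theorem 4.6

Put $u_t=(\eta_t,\omega_t)$, $u^*(\theta)=(J(\theta),\omega^*(\theta))$, $x_t=u_t-u^*(\theta_t)$ and $\rho_t=\alpha_t/b_t$. The sequence $x_t$ is bounded by a deterministic constant, and $\rho_t=o(b_t^{1/3})$ by Assumption 4.4. Define
$$h=\delta_\theta\psi_\theta,\qquad \mathbf C=\psi_\theta\,(-1,\ d^\top),$$
$$\xi=\begin{pmatrix}c_\gamma\big(\delta_\theta+(1-\kappa)(v_\theta(s)-v_\theta(s'))\big)\\ c_\beta\delta_\theta\phi(s)\end{pmatrix},\qquad \mathbf M=\begin{pmatrix}-c_\gamma&c_\gamma\kappa d^\top\\-c_\beta\phi(s)&c_\beta\phi(s)d^\top\end{pmatrix}.$$
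A subscript $t$ denotes evaluation at $(\theta_t,O_t)$. When the projection is inactive, the algorithm reads
$$\theta_{t+1}-\theta_t=\alpha_t(h_t+\mathbf C_tx_t),\qquad u_{t+1}-u_t=b_t(\xi_t+\mathbf M_tx_t).\tag{C.1}$$
Note that $\bar\xi=0$.

**Lemma C.1.** Almost surely $\|x_t\|=o(b_t^{1/3})$, uniformly in $\theta_0$ in the sense of Theorem 4.6.

By this lemma and Assumption 4.2, the projection is eventually inactive. We absorb all earlier steps into $\zeta_t$ and use (C.1).

Write $Y_t\approx Y_t'$ if the difference is a finite sum of terms of the following four kinds:

1. terms of size $\mathcal O(\alpha_t^2)$;
2. martingale differences of size $\mathcal O(\alpha_t)$;
3. terms $\lambda_t(B_{t+1}-B_t)$, with $B_t$ bounded and $\lambda_t\downarrow0$ deterministic;
4. terms $\alpha_tw(\theta_t)\odot o(b_t+\|\bar h(\theta_t)\|)$.

The first three kinds have convergent sums, by $\sum\alpha_t^2<\infty$ and summation by parts. They make up $\zeta_t$, and the fourth kind gives $e_t$. All bounds below are independent of $\theta_0$, so uniformity follows from Lemma C.1 and Doob's maximal inequality.

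**Step 1: averaging.** Let $X$ be regular, and let $\lambda_t\downarrow0$ with $\lambda_t=\mathcal O(\alpha_t)$. Lemma B.1 and $\theta_{t+1}-\theta_t=\mathcal O(\alpha_t)$ give
$$\lambda_tX_t\approx\lambda_t\bar X(\theta_t).\tag{C.2}$$
For matrix-valued $X$, the same lemma gives
$$\lambda_tX_tx_t\approx\lambda_t\bar Xx_t+\lambda_t\big[\hat X(\theta_{t+1},s_{t+1})x_{t+1}-\hat X(\theta_t,s_{t+1})x_t\big].$$
By (C.1), it follows that
$$\lambda_tX_tx_t\approx\lambda_t\bar Xx_t+\lambda_tb_t\hat X(\theta_t,s_{t+1})(\xi_t+\mathbf M_tx_t).\tag{C.3}$$
If $\lambda_t=\mathcal O(\rho_t\alpha_t)$, the last term is $\mathcal O(\alpha_t^2)$ and can be dropped.

**Step 2: removing the mean effect of the critic.** Let $\mathbf L(\theta)$ be a bounded matrix function with two bounded derivatives. Suppose its $i$th row and the gradient of that row are $\mathcal O(w_i)$. For $p\in\{1,2\}$, the sequence $\rho_t^p(\mathbf L_{t+1}x_{t+1}-\mathbf L_tx_t)$ is of the third kind. Up to $\mathcal O(\rho_t\alpha_tb_t)=\mathcal O(\alpha_t^2)$, it equals $I_1+I_2-I_3$, where
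$$I_1=\rho_t^p\alpha_t\nabla\mathbf L[h_t+\mathbf C_tx_t]\,x_t,\qquad I_2=\rho_t^{p-1}\alpha_t\mathbf L(\xi_t+\mathbf M_tx_t),\qquad I_3=\rho_t^p\alpha_t\mathbf L\nabla u^*(h_t+\mathbf C_tx_t).$$
Here $\nabla\mathbf L[\cdot]$ is the directional derivative and $\nabla u^*$ is the Jacobian.

In $I_1$, (C.3) replaces $h_t$ by $\bar h$, which leaves a term of the fourth kind. The quadratic part of $I_1$ is also of the fourth kind, because $\rho_t\|x_t\|^2=o(b_t)$. So $I_1\approx0$. By (C.2) and (C.3), we have $I_2\approx\rho_t^{p-1}\alpha_t\mathbf L\mathbf M_tx_t$ and $I_3\approx\rho_t^p\alpha_t\mathbf L\nabla u^*\bar{\mathbf C}x_t$. Therefore
$$\rho_t^{p-1}\alpha_t\mathbf L\mathbf M_tx_t\approx\rho_t^p\alpha_t\mathbf L\nabla u^*\bar{\mathbf C}x_t.\tag{C.4}$$

Let $\mathbf K=(\Lambda\bar\phi/c_\gamma,\ -\Lambda/c_\beta)$. Then $\mathbf K\bar{\mathbf M}=(0,-\Lambda\mathbf A)=\bar{\mathbf C}$. Row $i$ of $\Lambda$ is linear in the numbers $\partial_i\pi_\theta(a|s)$, with smooth coefficients. Hence both $\mathbf K$ and $\mathbf K\nabla u^*\mathbf K$ are admissible choices of $\mathbf L$.

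Apply (C.4) with $p=2$ and $\mathbf L=\mathbf K\nabla u^*\mathbf K$. The right side is $\approx0$, because $\rho_t^2\|x_t\|=o(b_t)$. By (C.3), the left side is $\approx\rho_t\alpha_t\mathbf K\nabla u^*\bar{\mathbf C}x_t$. This is the right side of (C.4) for $p=1$ and $\mathbf L=\mathbf K$. We conclude that
$$\alpha_t\mathbf K\mathbf M_tx_t\approx0.\tag{C.5}$$

**Step 3: computing the drift.** The matrix
$$\mathbf D:=\mathbf C-\mathbf K\mathbf M=\Big(-\psi_\theta-\ell_\theta(s),\ \ \big(\psi_\theta+\Lambda(\phi(s)-\kappa\bar\phi)\big)d^\top\Big)$$
has mean zero, and row $i$ of $\hat{\mathbf D}$ is $\mathcal O(w_i)$. Using (C.5), then (C.3) with $x_t\to0$, and then (C.2), we get
$$\theta_{t+1}-\theta_t\approx\alpha_t(h_t+\mathbf D_tx_t)\approx\alpha_t\bar h(\theta_t)+\alpha_tb_t\,\mathbb E_{\theta_t}[\hat{\mathbf D}(\theta_t,s')\xi].$$
The last expectation equals $\sum_{k\ge1}\mathbb E_\theta[\mathbf D(O_k)\xi(O_0)]$ at $\theta=\theta_t$. The term $\psi_\theta(O_k)$ in the first column of $\mathbf D$ contributes nothing, since it has conditional mean zero.

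The parts of $\xi$ proportional to $\delta_\theta$ contribute $N$, and the bound on the rows of $\hat{\mathbf D}$ gives (4.2). For the remaining part, put $\chi_k=\mathbb E_\theta[v_\theta(s_0)\ell_\theta(s_k)]$. This tends to zero because $\ell_\theta$ is centered. By stationarity, the remaining part contributes
$$-c_\gamma(1-\kappa)\sum_{k\ge1}(\chi_k-\chi_{k-1})=c_\gamma(1-\kappa)\chi_0=c_\gamma(1-\kappa)H .\qquad∎$$

### C.3 Proof of Theorems 4.8 and 4.10

Both theorems follow from a deterministic lemma. Write $\Delta_t=\Delta(\pi_t)$.

**Lemma C.2.** Let the actor be tabular and let $U(\pi)=\mu_\pi(f)$. There is $\varepsilon>0$, depending only on $(\mathcal P,g,f)$, with the following property. Let $k_t=c_0b_t$ with $c_0>0$, and assume (4.3). Assume also that $\sigma+\nu<1$, or $g\equiv0$, or $c_\alpha c_0\ge1/\varepsilon$. Suppose
$$\theta_{t+1}-\theta_t=\alpha_t\big[\nabla J(\theta_t)+k_t\nabla U(\theta_t)+\pi_t\odot e_t\big]+\zeta_t,$$
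where $\sum\zeta_t$ converges, $\sum_a\theta_t(s,a)$ is bounded for each $s$, and for large $t$
$$|e_t(s,a)|\le\varepsilon k_t+o(\Delta_t+g(s,a)).$$
Then $\pi_t\to\arg\max_{\Pi^*}U$.

The softmax score sums to zero over the actions of each state, so Algorithm 1 conserves $\sum_a\theta_t(s,a)$. By Proposition 4.5 and Lemma B.2(a), the error term $w\odot e_t$ in (4.1) is $\pi_t\odot o(b_t+\Delta_t)$. Since $\partial_{s,a}\mu_\pi=\mathcal O(\pi(a|s))$, we also have
$$H=\nabla\mu_\pi(V^*)+\pi\odot\mathcal O(\Delta).$$

*Proof of Theorem 4.8.* By Lemma B.2(a), $\delta_\theta=\mathcal O(\Delta)$ on optimal transitions, and the other transitions have probability $\mathcal O(\Delta)$. So (4.2) gives $N=\pi\odot\mathcal O(\Delta)$. Apply Lemma C.2 with $k_t=|1-\kappa|\gamma_t$ and $f=\operatorname{sign}(1-\kappa)V^*$. ∎

*Proof of Theorem 4.10.* (a) Shaping leaves $J$, $g$, $\delta_\theta$ and $N$ unchanged, and replaces $H$ by $H-L\nabla\mu_\pi(F)$. Take $k_t=L\gamma_t$ and $f=-F$. The other terms satisfy $|e_t|\le Cb_t+o(\Delta_t)$ for large $t$, with $C$ independent of $L$. So Lemma C.2 applies when $L$ is large.

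(b) Take $k_t=(\kappa-1)\gamma_t$ and $f=-V^*$. For $\kappa\ge2$, (4.2) gives
$$b_t|N_{s,a}|\le C(1/\kappa+c_\beta/c_\gamma)\,k_t\,\pi(a|s).$$
So Lemma C.2 applies when $C_0$ is large. ∎

### C.4 Proof of Theorem 4.12

We use the following identity here and in Appendix E. Suppose $\vartheta_t\in\mathbb R^{\mathcal A}$ satisfies
$$\vartheta_{t+1}(a)-\vartheta_t(a)=\alpha_t\,\frac{e^{\vartheta_t(a)}}{Z_t}\,q_t(a),\qquad Z_t=\sum_{a'}e^{\vartheta_t(a')},\tag{C.6}$$
with $q_t$ bounded. Put $y_t(a)=e^{-\vartheta_t(a)}$, and define $\tau_t$ by $\tau_{t+1}-\tau_t=\alpha_t/Z_t$, starting from zero. Then
$$y_{t+1}(a)-y_t(a)=-(\tau_{t+1}-\tau_t)\,q_t(a)\,(1+\mathcal O(\alpha_t)).\tag{C.7}$$

By Theorem 4.6, choose a large $T$ such that, for every $\theta_0$, the event $\{\sup_{t\ge T}\mathcal E_t\le1\}$ has probability at least $1-\varepsilon$. We work on this event. Let $\vartheta_t$ be the block of $\theta_t+\sum_{k\ge t}\zeta_k$ at $s^\dagger$, and start $\tau$ at time $T$.

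By (4.1) and Lemma B.2, (C.6) holds for $t\ge T$, with $|q_t(\textit{wait})|\le C(b_t+\Delta_t)$. For each added action $a$, we have $q_t(a)\le-c$ whenever $\Delta_t$ is below a fixed constant.

At $s^\dagger$, initialize $\theta_0(\textit{collect})=L$, $\theta_0(\textit{wait})=-L$, and the other coordinates at zero. The constants below may depend on $T$ but not on $L$. Up to time $T$, the parameters move by at most $C$.

We prove by induction on $t\ge T$ that $\vartheta_t(\textit{wait})\le-L/2$ and that the added coordinates have not increased. Suppose this holds up to time $t$, and let $T\le j\le t$. The coordinate sum is bounded, so $\vartheta_j(\textit{collect})\ge L/2-C$ and $\Delta_j\le Ce^{-L/2}$. For large $L$ the added coordinates therefore keep decreasing, and (C.7) gives $y_j(a)\ge c(1+\tau_j)$ for each of them. Using the coordinate sum again,
$$Z_j\ge c(1+\tau_j)^m,\qquad \Delta_j\le Cm(1+\tau_j)^{-m-1}.$$
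The first bound gives $(1+\tau_{j+1})^{m+1}-(1+\tau_j)^{m+1}\le C\alpha_j$, so $\tau_{j+1}\le Cj^{(1-\sigma)/(m+1)}$. Since $\nu>(1-\sigma)/(m+1)$, summation by parts shows that $\sum_jb_j(\tau_{j+1}-\tau_j)\le C$. The second bound gives $\sum_j\Delta_j(\tau_{j+1}-\tau_j)\le C$.

By (C.7), it follows that $y_{t+1}(\textit{wait})\ge ce^L-C\ge e^{L/2}$ for large $L$. This closes the induction. Thus $1-\pi_t(\textit{collect}\,|s^\dagger)\le Ce^{-L/2}$ for all $t$, and we take $L$ large. ∎

### C.5 Proof of Theorem 4.13

(a) Here $\bar h=0$. So the increment in (4.1) is $\mathcal O(\alpha_tb_t)+\zeta_t$, and its sum converges.

(b) Let $\mathcal S=\mathcal A=\mathbb Z_3$. From any state, action $a$ has the following outcomes.

| Next state | Probability | Reward |
|---|---|---|
| $a$ | $1/2$ | $0$ |
| $a+1$ | $1/4$ | $+1$ |
| $a-1$ | $1/4$ | $-1$ |

Take $\phi(s)=(\cos\frac{2\pi s}3,\ \sin\frac{2\pi s}3)$ and
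$$\pi_\theta(a|s)=p_a(\theta)=\tfrac13+\varsigma\cos\big(\theta-\tfrac{2\pi a}3\big),\qquad 0<\varsigma\le\tfrac16 .$$
Every action has mean reward zero. Hence $J$, $v_\theta$, $\bar h$ and $H$ vanish, and $\delta_\theta=r$. Also $\mu(s)=(1+p_s)/4$, so $\ell_\theta(s)=p_s'/(1+p_s)$.

Under $\mathbb E_\theta$ the pairs $(a_k,s_{k+1})$ are independent of each other and of $s_0$. So only the term $k=1$ of $N$ survives, and in it $\phi(s_0)$ can be replaced by $\bar\phi$. Moreover,
$$\mathbb E_\theta\big[r(O_0)\mathbf 1\{s_1=s\}\big]=\tfrac14(p_{s-1}-p_{s+1})=\tfrac{\sqrt3}4\,p_s' .$$
This quantity is $\mathcal O(\varsigma)$, and so are $\bar\phi$, $\psi_\theta$ and $\Lambda$. Since $\sum_s(p_s')^2=\frac32\varsigma^2$ and $1+p_s\le\frac32$,
$$N(\theta)=-\frac{\sqrt3\,c_\gamma}4\sum_s\frac{(p_s')^2}{1+p_s}+\mathcal O\big(c_\beta(1+|\kappa|)\varsigma^3\big)\le-\frac{c_\gamma\varsigma^2}4$$
for all $\theta$, once $\varsigma$ is small.

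If $\sigma+\nu\le1$, then $\sum\alpha_tb_t=\infty$, so (4.1) gives $\theta_t\to-\infty$. The increments of $\theta_t$ tend to zero, so every policy on the circle $\{\pi_\theta\}$ is a limit point. ∎

## D Proof of Technical Lemmas

### D.1 Proof of Lemma C.1

The matrix $\bar{\mathbf M}$ is block lower triangular, with diagonal blocks $-c_\gamma$ and $c_\beta\mathbf A$. So for $Q=\mathrm{diag}(q,I)$ with $q$ large, we have $x^\top Q\bar{\mathbf M}x\le-c\,x^\top Qx$ for all $\theta$. Put $W_t=x_t^\top Qx_t$ and
$$X(\theta,x,O)=2x^\top Q\big(\xi+(\mathbf M-\bar{\mathbf M})x\big).$$
The projection is nonexpansive in the $Q$-norm and fixes $u^*(\theta_{t+1})$. Also, $u^*(\theta_t)$ moves by $\mathcal O(\alpha_t)$ per step. Expanding the square and using Young's inequality,
$$W_{t+1}\le(1-cb_t)W_t+b_tX(\theta_t,x_t,O_t)+Cb_t(b_t+\rho_t^2).$$

Apply Lemma B.1 with the parameter $(\theta,x)$, which moves by $\mathcal O(b_t)$ per step. Here $\bar X=0$ and $|n_t|\le C\|x_t\|$. The corrected sequence $\tilde W_t=W_t+b_t\hat X(\theta_t,x_t,s_t)$ satisfies
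$$\tilde W_{t+1}\le(1-cb_t)\tilde W_t+b_tn_t+Cb_t(b_t+\rho_t^2).$$
Unrolling from time $\lceil t/2\rceil$ gives, for large $t$,
$$W_{t+1}\le\sum_{k=\lceil t/2\rceil}^tp_{t,k}n_k+C(b_t+\rho_t^2),\qquad p_{t,k}=b_k\prod_{j=k+1}^t(1-cb_j).$$
We have $\sum_kp_{t,k}\le1/c$, and hence $\sum_kp_{t,k}^2\le Cb_t$. By Azuma's inequality, with probability at least $1-2t^{-2}$,
$$\sum_kp_{t,k}n_k\le Cb_t^{1/2}\sqrt{\log t},\qquad \sum_kp_{t,k}n_k\mathbf 1\{\|x_k\|\le b_k^{1/5}\}\le Cb_t^{7/10}\sqrt{\log t}.$$
So with probability $1-\mathcal O(1/T)$, both bounds hold for all $t\ge T$.

Recall that $\rho_t^2=o(b_t^{2/3})$. For large $T$, the first bound gives $\|x_k\|\le b_k^{1/5}$ for all $k>T$. The second then gives
$$W_{t+1}\le C\big(b_t^{7/10}\sqrt{\log t}+\rho_t^2\big)=o(b_t^{2/3})\qquad\text{for }t>2T.$$
No constant depends on $\theta_0$. ∎

### D.2 Proof of Lemma C.2

We need two auxiliary lemmas.

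**Lemma D.1.** Let $W$ and $\Phi\ge0$ be Lipschitz functions on a compact metric space, and suppose $W$ takes finitely many values on $\{\Phi=0\}$. For all $\delta,C>0$ there is $\varepsilon'>0$ with the following property. Let $\lambda_t>0$, $\lambda_t\to0$ and $\sum\lambda_t=\infty$. If for large $t$
$$\mathrm{dist}(p_{t+1},p_t)\le C\lambda_t,\qquad W(p_{t+1})-W(p_t)\ge\lambda_t(\Phi(p_t)-\varepsilon'),$$
then $\limsup_t\Phi(p_t)\le\delta$.

**Lemma D.2.** Let $\vartheta_t$ satisfy (C.6), with $q_t$ and $\sum_a\vartheta_t(a)$ bounded. Let $k_t=c_0(1+t)^{-\chi}$ with $\chi\ge0$. Suppose $q_t=\mathcal O(k_t)$ on a set $\mathcal B\subseteq\mathcal A$, and $\sigma+(|\mathcal A\setminus\mathcal B|+1)\chi\le1$. If $a,a'\in\mathcal B$ satisfy $q_t(a)-q_t(a')\ge ck_t$ for large $t$, then $e^{\vartheta_t(a')}/Z_t\to0$.

We take $\varepsilon\le1$ and fix it at the end. All estimates below are for large $t$, and their constants depend only on $(\mathcal P,g,f)$.

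**Step 1: removing $\zeta_t$.** Replace $\theta_t$ by $\theta_t+\sum_{k\ge t}\zeta_k$. This multiplies each $\pi_t(a|s)$ by $1+o(1)$. By (B.1) and Lemma B.2(a,b), coordinate $(s,a)$ of $\nabla J+k_t\nabla U$ changes by $\pi_t(a|s)\,o(k_t+\Delta_t+g(s,a))$. So we may assume $\zeta_t=0$, at the cost of doubling $\varepsilon$ in the bound on $e_t$.

**Step 2: $\Delta_t\to0$.** We have $J(\theta_{t+1})-J(\theta_t)=\alpha_t(\|\nabla J\|^2+o(1))$. By Lemma B.2(c), Lemma D.1 applies on $\Pi$ with $W=J$, $\Phi=\|\nabla J\|^2$ and every $\delta$. So $\nabla J(\theta_t)\to0$.

By Lemma B.2(c) again, $A^{\pi_t}$ approaches a finite set. Its increments tend to zero, so $A^{\pi_t}\to A^{\pi'}$ for some deterministic $\pi'$. Apply Lemma D.2 at each state with $\mathcal B=\mathcal A$ and $\chi=0$. It shows that $\pi_t(\cdot|s)$ concentrates on the maximizers of $A^{\pi'}(s,\cdot)$. Since $\sum_a\pi_t(a|s)A^{\pi_t}(s,a)=0$, the maximum is zero. By (3.1), $\pi'$ is optimal. Hence $A^{\pi'}=-g$ and $\Delta_t\to0$.

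**Step 3: $\Delta_t/k_t$ is bounded.** Put $z_t=\Delta_t/k_t$ and $\lambda_t=\alpha_tk_t$. By (4.3), $\sum\lambda_t=\infty$. If $g\equiv0$, then $z_t=0$. Otherwise the hypotheses give
$$1\le k_t/k_{t+1}\le1+(1+t)^{-1}\le1+\varepsilon\lambda_t.\tag{D.1}$$
The coordinates of (B.1) with $g>0$ show that $\|\nabla J\|\asymp\Delta_t$. Also $\|\pi_t\odot e_t\|\le C\varepsilon k_t+o(\Delta_t)$. By smoothness of $J$,
$$\Delta_{t+1}\le\Delta_t+\alpha_t(Ck_t^2-c\Delta_t^2).$$
Combining this with (D.1) gives $z_{t+1}\le z_t+\lambda_t(C-cz_t^2)$. So eventually $z_t\le C_1$, where $C_1$ is independent of $\varepsilon$. It follows that $\theta_t$ and $z_t$ move by at most $C\lambda_t$ per step.

**Step 4: approximate stationarity for $U$.** Let $G_t=\nabla J(\theta_t)/k_t+\nabla U(\theta_t)$. This vector is bounded, and $\theta_{t+1}-\theta_t=\lambda_t(G_t+\mathcal O(\varepsilon))$. Put $W(\pi,z)=U(\pi)-z$. Expanding $U+J/k_t$ and using (D.1),
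$$W(\pi_{t+1},z_{t+1})-W(\pi_t,z_t)\ge\lambda_t(\|G_t\|^2-C\varepsilon).$$
The coordinates with $g>0$ give $\|G_t\|\ge cz_t$. Moreover, $\|\nabla U\|\le\|G_t\|+Cz_t$. Hence
$$\|G_t\|^2\ge\Phi(\pi_t,z_t):=c\big(z_t^2+\|\nabla U(\pi_t)\|^2\big).$$
By Lemma B.2(c), Lemma D.1 applies on $\Pi\times[0,C_1]$. Thus $\limsup_t(z_t+\|\nabla U(\pi_t)\|)$ is as small as we wish, provided $\varepsilon$ is small.

**Step 5: selection.** Consider the finite set of numbers consisting of zero and all entries of $A_f^{\pi'}$ for deterministic $\pi'\in\Pi^*$. Let $\Gamma$ be the least distance between two distinct elements, with $\Gamma=1$ if there is only one element.

By Steps 2 and 4, compactness and Lemma B.2(c), we can fix $\varepsilon$ so that eventually $A_f^{\pi_t}$ is entrywise within $\Gamma/8$ of one of these arrays $A_f^{\pi'}$. Its increments tend to zero, so the array is eventually always the same.

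At a state $s$, (C.6) holds with $q_t$ bounded. For $a\in\mathcal A^*(s)$,
$$q_t(a)=\mu_{\pi_t}(s)\,k_t\big(A_f^{\pi_t}(s,a)+\mathcal O(z_t+\varepsilon)\big).$$
Decrease $\varepsilon$ so that the error term is eventually at most $\Gamma/8$. If $|\mathcal A^*(s)|\ge2$, then by (4.3) Lemma D.2 applies with $\mathcal B=\mathcal A^*(s)$ and $\chi=\nu$. So $\pi_t(\cdot|s)$ concentrates on the maximizers of $A_f^{\pi'}(s,\cdot)$ in $\mathcal A^*(s)$. If $|\mathcal A^*(s)|=1$, the same conclusion follows from Step 2.

Since $\sum_a\pi_t(a|s)A_f^{\pi_t}(s,a)=0$, the maximum is within $\Gamma/8$ of zero, and therefore equals zero. By (3.1) for the reward $f$, the maximizers of $U$ on $\Pi^*$ are exactly the policies supported on these actions. ∎

## E Proof of Auxiliary Lemmas

### E.1 Proof of Lemma D.1

Take $\varepsilon'\le\delta/8$, and call $t$ *slow* if $\Phi(p_t)\le2\varepsilon'$. At every other large time, $W$ increases by at least $\varepsilon'\lambda_t$. Since $W$ is bounded, there are infinitely many slow times. Between consecutive slow times, $W$ decreases by at most $o(1)$.

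Suppose $\Phi$ reaches $\delta$ between two late consecutive slow times. Then the steps in between with $\Phi\ge\delta/2$ have $\sum\lambda_t\ge c\delta$. So $W$ increases by at least $\Gamma-o(1)$, where $\Gamma=c\delta^2/4$ does not depend on $\varepsilon'$.

Call the values of $W$ on $\{\Phi=0\}$ critical. Choose $\iota>0$ below $\Gamma/3$ and below one third of every gap between critical values. By compactness, for small $\varepsilon'$, the value of $W$ at each slow time is within $\iota$ of a critical value. Along late slow times this critical value cannot decrease, so it is eventually constant. From then on, $W$ changes by at most $2\iota$ between slow times, and $\Phi$ never reaches $\delta$. ∎

### E.2 Proof of Lemma D.2

We claim that $\sum_tk_t(\tau_{t+1}-\tau_t)=\infty$. Suppose not, and let $m'=|\mathcal A\setminus\mathcal B|$. By (C.7), $y_t$ is bounded on $\mathcal B$ and is at most $C(1+\tau_t)$ elsewhere. The coordinate sum of $\vartheta_t$ is bounded, so every coordinate is at most $C+m'\log(1+\tau_t)$. Hence $Z_t\le C(1+\tau_t)^{m'}$, and
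$$(1+\tau_{t+1})^{m'+1}-(1+\tau_t)^{m'+1}\ge\alpha_t/C .$$
Thus $\tau_t\ge ct^{(1-\sigma)/(m'+1)}$ for large $t$. If $\chi=0$, this contradicts the finiteness of the sum. If $\chi>0$, Kronecker's lemma gives $k_t\tau_t\to0$, which contradicts $\chi\le(1-\sigma)/(m'+1)$. The claim follows.

By the claim and (C.7), $y_t(a')-y_t(a)\to\infty$, so $\vartheta_t(a')\to-\infty$. Finally, $Z_t$ is bounded away from zero because the coordinate sum is bounded. ∎
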